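\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{{\sf P}}
\newcommand{\EE}{{\sf E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\CVC}{\mathrm{CVC}_N}
\newcommand{\law}{\stackrel{law}\longrightarrow}

\begin{document}

\begin{center}
{\Large {\bf Null distributions for the MDR-method\\[1mm]
with exhaustive search}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip1cm

The MDR-method examines all collections of $r$ factors out of $n$ and
reports the one that predicts a binary response best. Its output is
usually validated by permutations, since its law in the absence of
association has been unknown. We find this law as $n\to\infty$, for
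locally dependent factors with unequal distributions. The smallest
estimated prediction error has a Gumbel limit with an explicit scale,
so a single permutation yields an asymptotically exact $p$-value. If
the search is repeated in each of $K$ folds, the testing error and the
cross-validation consistency have limit laws governed only by
$r\log n/(K-1)$. For fixed $K$ the usual CLT holds. For $K$ of order
$\log n$ it fails, and the limits are functionals of a Poisson process.
For larger $K$ almost all folds agree on a spurious collection. We also
find the probability that all folds agree, and the sharp threshold for
identification of a pure interaction.

\vskip1cm
\section{Introduction}

In a genetic case-control study one records factors $X_1,\ldots,X_n$,
typically genotypes at $n$ loci, and looks for a few of them that
jointly affect a binary response $Y$. The {\it multifactor
dimensionality reduction} (MDR) method of Ritchie et al. \cite{Ritch}
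labels the cells of each $r$-way table as high or low risk and compares
the resulting classifiers by $K$-fold cross-validation. Three
statistics are in use. The first is the smallest estimated prediction
error over all collections of $r$ factors. The other two arise when the
best collection is chosen anew on each training set. They are the {\it
testing error} and the {\it cross-validation consistency}, i.e. the
largest number of folds that choose the same collection.

Strong consistency and asymptotic normality of the estimated errors
were studied by Bulinski and coauthors, see \cite{B} -- \cite{BR}, with
$n$ fixed. The central limit theorem (CLT) of \cite{B} has variance
zero when $Y$ is independent of the factors, and that paper recommends
permutation tests for validation of the selected collection. Each
permutation repeats a search of order $n^r$. Pattin et al. \cite{Pat}
therefore proposed, on empirical grounds, to fit an extreme value
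distribution to a small number of permutations. General CLTs for
cross-validation are available under stability \cite{AZ}, \cite{BBJM}
or locality \cite{Fava}, and \cite{NUW} analyses the dependence between
folds for the majority rule. These results describe neither the minimum
over collections nor the agreement between folds. To our knowledge, no
null limit law has been proved for any of the three statistics as $n$
grows.

The purpose of this paper is to find all three laws. Theorem \ref{ThG}
gives a Gumbel limit for the smallest estimated error. Theorem
\ref{ThK} shows that the other two statistics undergo a transition at
$K\asymp\log n$, with limits that do not depend on the law of the
factors. By Theorem \ref{ThU}, all $K$ folds choose the same collection
in pure noise with probability
$$
\exp\Bigl\{-\sqrt{8r\log n\,\log K/(K-1)}\Bigr\}+o(1).
$$

We use the Chen--Stein method \cite{AGG}, as Jiang \cite{J} did for the
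largest sample correlation. It does not apply directly, since
collections with common factors are too strongly dependent. The
structure resembles the nonhierarchical random energy model of
Bolthausen and Kistler \cite{BK}. From that theory (see also
\cite{BoK}) we borrow the truncation of partial sums and the idea that
an irreducibility condition is needed in critical cases. Here the
weights vary from one classifier to another, and Lemma \ref{LemB} shows
that the required condition always holds because a classifier takes
only two values. The Poisson process with Gaussian perturbations in
Theorem \ref{ThK} is the one underlying the H\"usler--Reiss
distributions \cite{HR}. Agreement of maximizers in such models is
studied in \cite{DRS}.

\section{Auxiliary results}

Let $X=(X_1,\ldots,X_n)$ take values in $\mathbb{X}=\{0,\ldots,q\}^n$,
and write $X_\alpha=(X_i,i\in\alpha)$. We observe independent factor
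vectors $X^1,\ldots,X^N$ of $N_+$ cases ($Y=1$) and $N_-$ controls
($Y=-1$), the labels being non-random. The set $\{1,\ldots,N\}$ is split
into $K\geq 2$ folds $S_1,\ldots,S_K$, each with $N_+/K$ cases and
$N_-/K$ controls. Except in Corollary \ref{CorI} we assume the {\it
null hypothesis}: every $X^j$ has the law of $X$.

As in \cite{B}, we use the penalty function $\psi(y)=1/\PP(Y=y)$ of
\cite{VWM}. The prediction error of $f:\mathbb{X}\to\{-1,1\}$ is then
$$
Err(f)=2-\EE(f(X)|Y=1)+\EE(f(X)|Y=-1).
$$
For $W\subset\{1,\ldots,N\}$ let $A_W(f)$ be the mean of $f(X^j)$ over
the cases in $W$ minus its mean over the controls in $W$. Given a
collection $\alpha$ of $r$ factors, the MDR rule $\widehat f^\alpha_W$
equals $1$ on those values of $X_\alpha$ whose relative frequency in
$W$ is greater among cases than among controls, and $-1$ elsewhere. It
maximizes $A_W(f)$ over all $\{-1,1\}$-valued functions of $X_\alpha$.
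Put $\tau=(N_+N_-/N)^{1/2}$ and
$$
\widehat{E}rr_K(\alpha):=2-\frac1K\sum_{k=1}^K
A_{S_k}\bigl(\widehat f^\alpha_{\overline{S_k}}\bigr),\qquad
T_N:=\tau\bigl(2-\min_\alpha\widehat{E}rr_K(\alpha)\bigr),
$$
where $\overline{S_k}$ is the complement of $S_k$. Thus
$\widehat{E}rr_K(\alpha)$ is the estimate of \cite{B}, without
regularization, for stratified folds.

Next let $\alpha_k$ maximize
$A_{\overline{S_k}}(\widehat f^\alpha_{\overline{S_k}})$, ties being
broken by a fixed order. Set
$f_k=\widehat f^{\alpha_k}_{\overline{S_k}}$ and
$$
Z_{N,k}:=\frac{\tau}{\sqrt K}A_{S_k}(f_k),\quad
Z_N:=\frac1{\sqrt K}\sum_{k=1}^KZ_{N,k},\quad
\CVC:=\max_\alpha\sharp\{k:\alpha_k=\alpha\}.
$$
The testing error is $2-Z_N/\tau$, and $\CVC$ is the cross-validation
consistency.

The numbers $q,r\in\mathbb{N}$ and $\kappa>0$ are fixed. Everything
else, including $K$ and the law of $X$, may depend on $N$. Limits are
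taken as $N\to\infty$, ``w.h.p.'' means with probability tending to
one, and $c,C$ are positive constants that may change from line to
line. We assume throughout the following conditions, where
$\log\Delta=o((\log n)^{1/3})$.

\begin{itemize}
\item[(A)] $n\to\infty$, $\log n=o(N^{1/3})$ and $N_\pm\geq\kappa N$.
\item[(B)] Any $2r$ factors take each of their $(q+1)^{2r}$ joint
values with probability at least $\kappa$.
\item[(C)] There is a graph on $\{1,\ldots,n\}$ with degrees less than
$\Delta$ such that $X_I$ and $X_{I'}$ are independent whenever the sets
$I,I'$ are disjoint and not joined by an edge.
\item[(D)] For at least $n/\Delta$ indices $i$ there is a
$\{-1,1\}$-valued function $g_i$ with
$|\EE g_i(X_i)|\leq(\log n)^{-1/2}$.
\end{itemize}

Condition (C) allows blocks of linked loci of growing size. Condition
(D) is mild for genotypes. Under Hardy--Weinberg equilibrium a locus
with allele frequency $1-2^{-1/2}\approx0.29$ has $\PP(X_i=0)=1/2$. So
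(D) holds with $\Delta=\log n$ if, e.g., the allele frequencies are the
quantiles of a density bounded away from zero near this point.

Enlarging $\Delta$, we may assume $\Delta\geq\log n$. Put
$$
\ell=\log n,\qquad b=\sqrt{2r\ell},\qquad w=\ell^{-1/6}.
$$
Then
\begin{equation}\label{scales}
\log\Delta=o(bw),\qquad w\sqrt{\log\Delta}\to0,\qquad
bN^{-1/2}\log(nN)\to0.
\end{equation}

A {\it contrast} is a unit vector $a\in\mathbb{R}^N$ whose coordinates
sum to zero. The field
$$
G_a(g):=\sum_{j=1}^Na(j)g(X^j),\qquad g:\mathbb{X}\to\mathbb{R},
$$
is centered and has covariance $\langle a,a'\rangle\cov(g,g')$, where
we identify $g$ with $g(X)$. Let $\Gamma_a(g)$ be the centered Gaussian
field with the same covariance. We write $\Gamma(g)$ if only one
contrast is involved. By Hoeffding's lemma \cite{H},
\begin{equation}\label{hoef}
\EE e^{sG_a(g)}\leq e^{s^2/2}\quad\mbox{if}\;\;|g|\leq1,\;s\in\mathbb{R}.
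\end{equation}

\begin{lemma}\label{LemC}
Let $I$ be a set of at most $2r$ factors and let $\{1,\ldots,N\}$ be
split into $m$ parts. The two fields can be coupled so that, outside an
event of probability at most $n^{-3r}$,
$$
|G_a(g)-\Gamma_a(g)|\leq Cm\|a\|_\infty\|g\|_\infty\log(nN)
$$
for all functions $g$ of $X_I$ and all contrasts $a$ constant on each
part.
\end{lemma}

{\bf Proof.} By the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}, the
empirical distribution function $F_\nu$ of $\nu$ independent uniform
variables can be coupled with a Brownian bridge $B$ so that
$$
\PP\Bigl(\sup_t|\nu(F_\nu(t)-t)-\sqrt\nu B(t)|>C\log\nu+x\Bigr)
\leq Ce^{-cx},\qquad x>0.
$$
Represent $X^j_I$ as a step function of a uniform variable, with at
most $(q+1)^{2r}$ steps. Apply the theorem independently in each part
with $x=C\log(nN)$ and add the errors. $\square$
\vskip0.2cm

Let $\F$ be the set of functions $f:\mathbb{X}\to\{-1,1\}$ depending on
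at most $r$ coordinates. Let $\F_0$ consist of those $f$ whose set
$\alpha(f)$ of essential coordinates has exactly $r$ elements, no two
of them adjacent. Then $\sharp\F\leq Cn^r$ and
$\sharp(\F\setminus\F_0)\leq C\Delta n^{r-1}$. For $f\in\F_0$ the letter
$\beta$ always denotes a nonempty proper subset of $\alpha(f)$. Set
$$
\sigma_f^2=\var f,\quad f_\beta=\EE(f|X_\beta),\quad
v_\beta=\var f_\beta,\quad t_\beta=\sharp\beta/r,\quad
h_\beta=b\max\{\sqrt{v_\beta t_\beta},\,t_\beta/2\}.
$$
Since $(1-\sqrt{vt})^2\geq(1-v)(1-t)$ and $(1-t/2)^2\geq1-t$, we have
\begin{equation}\label{barrier}
(b-h_\beta)^2\geq b^2(1-t_\beta)(1-v_\beta),\qquad b-h_\beta\geq cb.
\end{equation}
The level $h_\beta$ bounds the contribution that the factors in $\beta$
can make to a score. Introduce the truncated mean number of exceedances
$$
\Lambda_s(u):=\sum_{f\in\F_0}
\PP\bigl(\Gamma(f)>u,\;\Gamma(f_\beta)\leq h_\beta+s
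\;\mbox{ for all }\beta\bigr).
$$
The next two lemmas show that it is insensitive to small changes of $s$.

\begin{lemma}\label{LemB}
Let $X_1,\ldots,X_r$ be independent, each taking all values
$0,\ldots,q$ with positive probability. Let a $\{-1,1\}$-valued
function $f$ depend essentially on each of them. Then there is a
function $g_0$ of these variables such that
$\cov(g_0,f_\beta-t_\beta f)\leq-1$ for all $\beta$.
\end{lemma}

{\bf Proof.} Otherwise, by the separation theorem,
$\sum_\beta m_\beta(f_\beta-t_\beta f)$ is constant for some
$m_\beta\geq0$, not all zero. Let $f=\EE f+\sum_\gamma f^{\gamma}$ be
the orthogonal Hoeffding decomposition over nonempty
$\gamma\subset\{1,\ldots,r\}$, so that
$f_\beta=\EE f+\sum_{\gamma\subset\beta}f^\gamma$. Call $\gamma$ active
if $f^\gamma\neq0$. For each active $\gamma$,
$$
\sum_{\beta\supset\gamma}m_\beta=\overline m,\quad\mbox{where}\quad
\overline m:=\sum_\beta m_\beta t_\beta
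=\frac1r\sum_{i=1}^r\sum_{\beta\ni i}m_\beta .
$$
Every $i$ lies in an active set, so
$\sum_{\beta\ni i}m_\beta\geq\overline m$. The average of these $r$
sums is $\overline m$, hence all of them equal $\overline m$. It
follows that a set $\beta$ with $m_\beta>0$ contains every active set
that it meets. Thus $f$ is a function of $X_\beta$ plus a function of
the other variables, and neither summand is constant. Such a sum takes
at least three values, a contradiction. $\square$

\begin{lemma}\label{LemL}
For large $N$ the equation $\Lambda_0(u_n)=1$ has a unique solution,
and
\begin{equation}\label{un}
0\leq b-u_n\leq Cb^{-1}\log\Delta=o(w).
\end{equation}
Uniformly in $|s|\leq2w$ and $|x|\leq2\log\Delta$,
\begin{equation}\label{tail}
\Lambda_s(u_n+x/b)=(1+o(1))e^{-x}.
\end{equation}
\end{lemma}

{\bf Proof.} Put $\rho_\beta=f_\beta-v_\beta\sigma_f^{-2}f$. These
functions are uncorrelated with $f$. Therefore, with $\varphi_f$ the
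$N(0,\sigma_f^2)$ density,
$$
\Lambda_s(u)=\sum_{f\in\F_0}\int_u^\infty\varphi_f(y)p_f(y,s)\,dy,
$$
$$
p_f(y,s):=\PP\bigl(\Gamma(\rho_\beta)\leq
h_\beta-yv_\beta\sigma_f^{-2}+s\;\mbox{ for all }\beta\bigr).
$$
The Gaussian tail bound gives $\Lambda_0(b)\leq C/b$. By (C) and (D),
$\F_0$ contains at least $c(n/\Delta)^r$ products
$\prod_{i\in\alpha}g_i$. They have $\sigma_f^2\geq1-1/\ell$ and
$v_\beta\leq1/\ell$, so that $p_f(y,0)\to1$ uniformly in $y\leq2b$.
Hence
$$
\Lambda_0(u)\geq c(n/\Delta)^rb^{-1}e^{-u^2/2},\qquad b/2\leq u\leq b.
$$
As $\Lambda_0$ is continuous, nonincreasing, and strictly decreasing on
this interval, the first assertion follows.

Call $f\in\F_0$ {\it balanced} if $\sigma_f^2\geq1-\ell^{-1/2}$. By
\eqref{un}, for $|x|\leq2\log\Delta$,
\begin{equation}\label{crude}
\sum_{f\in\F_0}\PP(\Gamma(f)>u_n+x/b)\leq\Delta^C,\qquad
\sum_{f\ {\rm not\ balanced}}\!\!\PP(\Gamma(f)>u_n+x/b)
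\leq e^{-c\sqrt\ell}.
\end{equation}
We claim that for fixed $L,\eta>0$ and large $N$
\begin{equation}\label{shift}
p_f(y,3w)\leq(1+\eta)p_f(y,-3w)+\Delta^{-L}
\end{equation}
for all balanced $f$ and all $y\in[u_n,b]$.

Suppose that \eqref{shift} fails along a sequence of pairs $(f,y)$.
Number the coordinates in $\alpha(f)$ by $1,\ldots,r$ and pass to a
subsequence on which the table of $f$ is fixed and the $r$ marginal
laws converge. The limit laws have full support by (B). Then
$\sigma_f\to1$, each $v_\beta$ has a limit $v^*_\beta$, and
$$
b^{-1}(h_\beta-yv_\beta\sigma_f^{-2})\to
\max\{(v^*_\beta t_\beta)^{1/2},t_\beta/2\}-v^*_\beta .
$$
This limit has the sign of $t_\beta-v^*_\beta$. If
$v^*_\beta>t_\beta$ for some $\beta$, then
$p_f(y,3w)\leq n^{-c}\leq\Delta^{-L}$, a contradiction. Constraints with
$v^*_\beta<t_\beta$ fail with probability at most $n^{-c}$. Let $B_s$
be the event that the remaining constraints, those with
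$v^*_\beta=t_\beta$, hold with parameter $s$.

Take $g_0$ from Lemma \ref{LemB} applied to the limit laws. For the
remaining $\beta$ and large $N$ we have
$\cov(g_0,\rho_\beta)\leq-1/2$. So the shift
$\Gamma(\cdot)\mapsto\Gamma(\cdot)+12w\cov(g_0,\cdot)$ carries $B_{3w}$
into $B_{-3w}$. The Gaussian change of measure formula yields, for any
$z>0$,
\begin{align*}
\PP(B_{-3w})&\geq\EE\,\mathbb{I}\{B_{3w}\}
\exp\{-12w\Gamma(g_0)-72w^2\var g_0\}\\
&\geq e^{-12wz-Cw^2}\bigl(\PP(B_{3w})-\PP(\Gamma(g_0)>z)\bigr)_+ .
\end{align*}
Choose $z$ to be a large multiple of $\sqrt{\log\Delta}$, so that
$\PP(\Gamma(g_0)>z)\leq\Delta^{-L-1}$. Then $wz\to0$ by \eqref{scales},
and we again reach a contradiction. This proves \eqref{shift}.

Now write $\Lambda_s(u_n+x/b)$ as the sum over $f$ of the integrals of
$\varphi_f(y+x/b)p_f(y+x/b,s)$ over $y>u_n$. The range $y>b$
contributes at most $Ce^{-x}/b$. Functions that are not balanced
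contribute $o(e^{-x})$ by \eqref{crude}. In the remaining terms
$\varphi_f(y+x/b)=(1+o(1))e^{-x}\varphi_f(y)$ uniformly. Since
$|x|/b\leq w$, both $p_f(y+x/b,s)$ and $p_f(y,0)$ lie between
$p_f(y,-3w)$ and $p_f(y,3w)$. Comparing with $\Lambda_0(u_n)=1$ and
using \eqref{crude} and \eqref{shift} with large $L$, we get
\eqref{tail}. $\square$
\vskip0.2cm

We can now describe the best classifiers for several contrasts at once,
together with their scores in orthogonal directions.

\begin{theorem}\label{ThP}
Fix $J\geq1$ and $m\geq0$. For $j=1,\ldots,J$ let $a^{(j)}$ be a
contrast, and let $e^{(j,1)},\ldots,e^{(j,m)}$ be contrasts orthogonal
to it whose Gram matrix tends to the unit matrix $I_m$. Assume that all
these vectors are constant on the parts of a partition with a bounded
number of parts, that $\|a^{(j)}\|_\infty=O(N^{-1/2})$ and
$\|e^{(j,k)}\|_\infty=O(bN^{-1/2})$, and that
$$
\ell\,(1-|\langle a^{(i)},a^{(j)}\rangle|)\to\infty,\qquad i\neq j.
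$$
Then, for each $x_0\in\mathbb{R}$, the $J$ point processes
$$
\bigl\{\bigl(b(G_{a^{(j)}}(f)-u_n),\,
G_{e^{(j,1)}}(f),\ldots,G_{e^{(j,m)}}(f)\bigr):f\in\F\bigr\},
$$
restricted to $(x_0,\infty)\times\mathbb{R}^m$, converge jointly in law
to independent Poisson processes with intensity
$e^{-x}dx\otimes N(0,I_m)$. W.h.p. all their points in this region come
from functions in $\F_0$ with pairwise different collections
$\alpha(f)$.
\end{theorem}

{\bf Proof.} Write $G_j,\Gamma_j$ for $G_{a^{(j)}},\Gamma_{a^{(j)}}$. By
\eqref{scales}, the error in Lemma \ref{LemC} is $o(1/b)$ for these
fields and $o(1)$ for the other contrasts. We apply that lemma
separately to each term of sums having $O(n^{2r})$ terms, so the
exceptional events contribute $O(n^{-r})$.

First we show that w.h.p., for all $j$,
\begin{equation}\label{good}
\max_{f\in\F\setminus\F_0}G_j(f)\leq b\sqrt{1-1/(2r)},\qquad
G_j(f_\beta)\leq h_\beta+w\;\;\mbox{for all}\;f\in\F_0,\;\beta.
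\end{equation}
The first part follows from \eqref{hoef} and the union bound. For a
fixed set $\beta$, let $Q_\beta$ be the supremum of $\Gamma_j(g)$ over
functions $g$ of $X_\beta$ with unit variance. Then $Q_\beta^2$ is
chi-square with a bounded number of degrees of freedom, and
$$
\PP(Q_\beta>b\sqrt{t_\beta}+w/2)\leq\ell^Cn^{-\sharp\beta}e^{-cbw}.
$$
Outside this event $\Gamma_j(f_\beta)\leq\sqrt{v_\beta}\,Q_\beta\leq
h_\beta+w/2$ simultaneously for all $f$ with $\alpha(f)\supset\beta$.
Lemma \ref{LemC} with $I=\beta$ and summation over $\beta$ give
\eqref{good}.

By Lemmas \ref{LemC} and \ref{LemL}, for fixed $x$ and either sign,
\begin{equation}\label{mean}
\sum_{f\in\F_0}\PP\bigl(G_j(f)>u_n+x/b,\;
G_j(f_\beta)\leq h_\beta\pm w\;\mbox{ for all }\beta\bigr)\to e^{-x}.
\end{equation}
Subtract the two relations and use \eqref{good}. We see that w.h.p.
every $f$ with $G_j(f)>u_n+x_0/b$ lies in $\F_0$ and satisfies the
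stronger constraints. Also, a point above the level $x'$ occurs with
probability at most $Je^{-x'}+o(1)$. So it suffices to fix $x'>x_0$ and
study the points for which the event
$$
E_{j,f}:=\{x_0<b(G_j(f)-u_n)\leq x',\;\;
G_j(f_\beta)\leq h_\beta-w\;\mbox{ for all }\beta\}
$$
occurs. Their mean numbers in rectangles converge to the stated
intensity. Indeed, in the Gaussian model the last $m$ coordinates are
independent of the field $\Gamma_j$, and only balanced $f$ contribute
by \eqref{crude}.

Call $(j,f)$ and $(i,g)$ neighbours if $\alpha(f)$ and $\alpha(g)$
intersect or are joined by an edge. By (C), the variables attached to
$(j,f)$ are independent of all those attached to its non-neighbours.
Put
$$
\Sigma_1=\sum\PP(E_{j,f})\PP(E_{i,g}),\qquad
\Sigma_2=\sum\PP(E_{j,f}\cap E_{i,g}),
$$
the sums being over pairs of neighbours, distinct ones in $\Sigma_2$.
Take finitely many disjoint rectangles and consider the indicators that
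$E_{j,f}$ occurs with its point in a given rectangle. By
\cite[Theorem 2]{AGG}, their joint law is within total variation
distance $4(\Sigma_1+\Sigma_2)$ of the law of independent Poisson
variables with the same means. Thus both assertions follow once
$\Sigma_1+\Sigma_2\to0$.

Define $E'_{j,f}$ as $E_{j,f}$, with $G_j,x_0,x',w$ replaced by
$\Gamma_j,x_0-1,x'+1,w/2$. By Lemma \ref{LemC} it is enough to bound
the two sums for these events. Note that $\sum_f\PP(E'_{j,f})=O(1)$ by
\eqref{tail}. Fix $(j,f)$. For a neighbour $(i,g)$ let $U\neq\varnothing$
be the set of elements of $\alpha(g)$ that belong or are adjacent to
$\alpha(f)$.

Suppose that $U\neq\alpha(g)$. For each value of $\sharp U$ there are
at most $C\Delta^rn^{r-\sharp U}$ such $g$. On $E'_{i,g}$ we have, by
\eqref{un},
$$
\Gamma_i(g-g_U)\geq b-h_U+w/4,
$$
where $h_U$ and $v_U$ refer to $g$. The vector
$X_{\alpha(g)\setminus U}$ is independent of $(X_U,X_{\alpha(f)})$.
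Hence $g-g_U$ is uncorrelated with all functions of $X_{\alpha(f)}$,
and the displayed event is independent of $E'_{j,f}$. Since
$\var(g-g_U)\leq1-v_U$, its probability is at most
$n^{-(r-\sharp U)}e^{-cbw}$ by \eqref{barrier}. These pairs contribute
at most $C\Delta^re^{-cbw}=o(1)$ to either sum.

Suppose now that $U=\alpha(g)$. There are at most $C\Delta^r$ such $g$,
and their contribution to $\Sigma_1$ is at most $\Delta^Cn^{-r}$. If
$g\neq\pm f$, then (B) and compactness give
$|\cov(f,g)|\leq\rho_0$ with a constant $\rho_0<1$. The tail bound for
$\Gamma_j(f)+\Gamma_i(g)$ yields
$$
\PP(E'_{j,f}\cap E'_{i,g})\leq n^{-2r/(1+\rho_0)+o(1)},
$$
and the sum over the $O(\Delta^rn^r)$ pairs tends to zero. If $g=-f$
and $i=j$, the two events are disjoint. Finally, let $g=\pm f$ and
$i\neq j$, and put $\rho=\pm\langle a^{(i)},a^{(j)}\rangle$. The
variable $\Gamma_i(g)-\rho\Gamma_j(f)$ is independent of the field
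$\Gamma_j$ and has variance at most $1-\rho^2$. On the intersection of
the two events it exceeds $(1-|\rho|)u_n-C/b\geq(1-|\rho|)b/2$. This has
probability at most $\exp\{-c(1-|\rho|)\ell\}=o(1)$. The proof is
complete. $\square$
\vskip0.2cm

{\bf Remark 1.} The truncation affects the centering $u_n$. Let $r=4$
and let $\chi_i=(-1)^{X_i}$ be independent symmetric signs. Change
$\chi_1$ at two points of the cube $\{0,1\}^4$ where it has opposite
signs. The resulting function has variance $1$ and
$v_{\{1\}}=9/16>1/4$. Such functions make up a fixed share of the
Bonferroni sum at the level $u_n$, yet w.h.p. none of them reaches this
level. The critical case $v_\beta=t_\beta$ also occurs, e.g., for
$f=\chi_1\max\{\chi_2,\chi_3\chi_4\}$ and $\beta=\{1\}$.

\section{Main results and proofs}

Let $d_k$ be the contrast with $G_{d_k}=\tau K^{-1/2}A_{S_k}$. The
vectors $d_1,\ldots,d_K$ are orthonormal. From now on
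$$
a=\frac1{\sqrt K}\sum_{k}d_k,\qquad
a_k=\frac1{\sqrt{K-1}}\sum_{l\neq k}d_l,\qquad
e_k=\frac{d_k-K^{-1/2}a}{\sqrt{1-1/K}}.
$$
Then $G_a=\tau A_{\{1,\ldots,N\}}$, and $G_{a_k}$ is a positive
multiple of $A_{\overline{S_k}}$. For $k\neq l$,
$$
\langle a_k,a_l\rangle=1-\frac1{K-1},\qquad
\langle e_k,e_l\rangle=-\frac1{K-1},\qquad
\langle a,e_k\rangle=\langle a_k,d_k\rangle=0.
$$
The coordinates of $a,a_k$ are $O(N^{-1/2})$ and those of $d_k,e_k$ are
$O((K/N)^{1/2})$. Set
$$
\lambda_N:=\sqrt{\frac{2r\log n}{K-1}},\qquad x(f):=b(G_a(f)-u_n).
$$
Since $a_k$ is proportional to $a-e_k/\sqrt{K-1}$, maximizing
$A_{\overline{S_k}}(f)$ amounts to maximizing
\begin{equation}\label{train}
x(f)-\lambda_NG_{e_k}(f).
\end{equation}
Rank the functions in $\F$ in decreasing order of $x(f)$, with ties
broken by a fixed order. Let $f^*$ be the first one, and put
$D(f)=x(f^*)-x(f)$.

Let $\G$ be the $\sigma$-algebra generated by the unordered sample of
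cases and the unordered sample of controls. All $x(f)$ are
$\G$-measurable. Given $\G$, a fold is drawn without replacement from
each group, and $\sqrt{1-1/K}\,G_{e_k}(g)$ is $G_{d_k}(g)$ minus its
conditional mean. Hoeffding's exponential bound remains valid for
sampling without replacement \cite[Theorem 4]{H}. So
$\PP(G_{e_k}(g)\geq t|\G)\leq e^{-t^2/16}$ for $t\geq0$ and any
$\G$-measurable $g$ with $|g|\leq2$. In view of \eqref{train},
\begin{equation}\label{pair}
\PP\bigl(A_{\overline{S_k}}(f)\geq A_{\overline{S_k}}(f^*)\,\big|\,\G\bigr)
\leq\exp\{-D(f)^2/(16\lambda_N^2)\}.
\end{equation}

We begin with the smallest estimated prediction error.

\begin{theorem}\label{ThG}
For any sequence $K=K_N\geq2$ one has $T_N=G_a(f^*)$ w.h.p., and
$$
\PP\bigl(\sqrt{2r\log n}\,(T_N-u_n)\leq x\bigr)\to\exp\{-e^{-x}\},
\qquad x\in\mathbb{R}.
$$
\end{theorem}

{\bf Proof.} By Theorem \ref{ThP} with $J=1$ it suffices to prove the
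first claim. Fix $\alpha$, and let $g$ and $g'$ be its MDR rules on the
whole sample and on $\overline{S_k}$. We have
$A_{\{1,\ldots,N\}}=K^{-1}A_{S_k}+(1-K^{-1})A_{\overline{S_k}}$. The
left side is maximized by $g$ and the last term by $g'$, so
$A_{S_k}(g')\leq A_{S_k}(g)$ (cf. \cite{KR}). Averaging over $k$ gives
\begin{equation}\label{dom}
\tau(2-\widehat{E}rr_K(\alpha))\leq G_a(g),
\end{equation}
with equality if all $K$ rules coincide with $g$. Hence
$T_N\leq G_a(f^*)$.

If $f\neq g$ in $\F$ are functions of the same $r$ factors, then
$\var((f+g)/2)\leq\PP(f=g)\leq1-\kappa$. By Lemma \ref{LemC} and the
union bound, w.h.p. $G_a((f+g)/2)\leq b\sqrt{1-\kappa}+1$ for all such
pairs. On the other hand, $G_a(f^*)=b+o_P(1)$ and w.h.p. $f^*\in\F_0$.
So w.h.p. $D(g)\geq\kappa b^2/2$ for every other $g\in\F$ that is a
function of $X_{\alpha(f^*)}$. By \eqref{pair}, the conditional
probability that one of the $K$ rules for $\alpha(f^*)$ differs from
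$f^*$ is then at most $CK\exp\{-c(K-1)b^2\}=o(1)$. Thus w.h.p. equality
holds in \eqref{dom} for $\alpha=\alpha(f^*)$. $\square$
\vskip0.2cm

The centering $u_n$ depends on the law of the factors, but the scale
does not. This allows one to eliminate $u_n$.

\begin{corollary}\label{CorP}
Fix $B\geq1$. Let $T^{(0)}=T_N$, and let $T^{(1)},\ldots,T^{(B)}$ be
the values of this statistic after $B$ independent uniform permutations
of $X^1,\ldots,X^N$, the labels and folds being kept. Then
$$
p_N:=1-\Bigl(1-\frac{e^{-bT^{(0)}}}{\sum_{i=0}^Be^{-bT^{(i)}}}\Bigr)^B
$$
converges in law to the uniform distribution on $[0,1]$.
\end{corollary}

{\bf Proof.} Each permuted sample has the law of the original one. So
w.h.p. $T^{(i)}=\max_fG_{a^{(i)}}(f)$, where $a^{(0)}=a$ and the other
$a^{(i)}$ are independent random rearrangements of $a$. They are
constant on the parts of a partition into at most $2^{B+1}$ sets, and
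$\EE\langle a^{(i)},a^{(j)}\rangle^2=1/(N-1)$ for $i\neq j$. Apply
Theorem \ref{ThP} conditionally on the permutations. The variables
$\exp\{-b(T^{(i)}-u_n)\}$ converge to independent standard exponential
ones. Hence the fraction in $p_N$ has limit distribution function
$1-(1-t)^B$. $\square$
\vskip0.2cm

Now we turn to the search inside the folds. Let
$\mathbf{x}=(x_1>x_2>\ldots)$ be a Poisson process with intensity
$e^{-x}dx$, and let $\zeta_1,\zeta_2,\ldots$ be independent $N(0,1)$
variables, independent of $\mathbf{x}$. For $\lambda>0$ the points
$x_i+\lambda\zeta_i$ form a Poisson process with intensity
$e^{\lambda^2/2-x}dx$, and as marks of these points the $\zeta_i$ are
independent $N(\lambda,1)$. So the index $\iota$ of the largest point
is a.s. well defined, and $\zeta_\iota\sim N(\lambda,1)$. With $\Phi$
the standard normal distribution function, put
$$
R_\lambda:=\PP(\iota=1|\mathbf{x})
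=\int_{\mathbb{R}}\prod_{i\geq2}
\Phi\Bigl(t+\frac{x_1-x_i}{\lambda}\Bigr)d\Phi(t),\qquad
W_\lambda:=\lambda-\EE(\zeta_\iota|\mathbf{x}).
$$

\begin{theorem}\label{ThK}
{\rm(i)} If $K$ is fixed, then $Z_N\law N(0,1)$ and $\CVC=1$ w.h.p. If
$K\to\infty$ and $\lambda_N\to\infty$, then $\CVC/K\to0$ and
$Z_N/\sqrt K\to0$ in probability.

{\rm(ii)} If $\lambda_N\to\lambda\in(0,\infty)$, then
$$
\Bigl(\frac{\CVC}{K},\frac{Z_N}{\sqrt K}\Bigr)\law(R_\lambda,W_\lambda).
$$

{\rm(iii)} If $\lambda_N\to0$, then $\CVC/K\to1$ and
$Z_N/\sqrt{2r\log n}\to1$ in probability. If moreover
$\lambda_N^2\log K\to0$, then w.h.p. $\CVC=K$ and $Z_N=T_N$.
\end{theorem}

{\bf Proof.} Conditioning on the training set gives $\EE Z_{N,k}=0$ and
$\EE Z_{N,k}^2\leq1$. Let $\iota_{N,k}$ be the rank of $f_k$. The pairs
$(\iota_{N,k},Z_{N,k})$, $k=1,\ldots,K$, are exchangeable. For any
exchangeable $V_1,\ldots,V_K$ with $\EE V_1^2\leq1$ and any $J\leq K$,
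\begin{equation}\label{exch}
\EE\Bigl(\frac1K\sum_{k=1}^KV_k-\frac1J\sum_{k=1}^JV_k\Bigr)^2\leq\frac1J.
\end{equation}
This reduces (i) and (ii) to the study of a fixed number $J$ of folds.

(i) Here $K=o(\ell)$, and Theorem \ref{ThP} applies with $a^{(j)}=a_j$
and $e^{(j,1)}=d_j$, $j\leq J$. The highest point of the $j$-th process
comes from $f_j$ and has second coordinate $Z_{N,j}$. Therefore
$Z_{N,1},\ldots,Z_{N,J}$ converge to independent $N(0,1)$ variables,
and $\alpha_1,\ldots,\alpha_J$ are different w.h.p. For fixed $K$ take
$J=K$. For $K\to\infty$ use \eqref{exch} with large $J$ and the bound
$\EE(\CVC/K)^2\leq1/K+\PP(\alpha_1=\alpha_2)$.

(ii) Here $K\asymp b^2$. Theorem \ref{ThP} for the single contrast
$a_k$ gives $G_{a_k}(f_k)=u_n+O_P(1/b)$. Hence
$$
G_a(f_k)=\sqrt{1-1/K}\,G_{a_k}(f_k)+Z_{N,k}/\sqrt K=u_n+O_P(1/b),
$$
i.e. $x(f_k)=O_P(1)$. So, up to an event of arbitrarily small
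probability, the maximum in \eqref{train} is attained among functions
with $x(f)$ above a fixed level.

Now apply Theorem \ref{ThP} to the single contrast $a$ and the
orthogonal contrasts $-e_1,\ldots,-e_J$. Note that
$$
Z_{N,k}=G_a(f_k)/\sqrt K+\sqrt{1-1/K}\,G_{e_k}(f_k),
$$
where the first term tends to $\lambda$ in probability. Since the
limiting maximizers are a.s. unique,
$$
(\iota_{N,k},Z_{N,k})_{k\leq J}\law
(\iota_k,\lambda-\zeta_{\iota_k,k})_{k\leq J}.
$$
Here the $\zeta_{i,k}$ are independent $N(0,1)$ variables and $\iota_k$
maximizes $x_i+\lambda\zeta_{i,k}$. Given $\mathbf{x}$, the limit pairs
are i.i.d.

Let $\omega_{N,i}$ be the fraction of folds with $\iota_{N,k}=i$, and
let $\omega_i=\PP(\iota=i|\mathbf{x})$. Letting $J\to\infty$ and using
\eqref{exch} and the conditional law of large numbers, we get for each
$m$
$$
(\omega_{N,1},\ldots,\omega_{N,m},Z_N/\sqrt K)\law
(\omega_1,\ldots,\omega_m,W_\lambda).
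$$
W.h.p. the first $m$ functions lie in $\F_0$ and have different
collections, and then
$$
0\leq\CVC/K-\max_{i\leq m}\omega_{N,i}\leq1-\sum_{i\leq m}\omega_{N,i}.
$$
Finally, $\sum_i\omega_i=1$, and interchanging $\zeta_1$ and $\zeta_i$
shows that $\omega_i\leq\omega_1=R_\lambda$. Letting $m\to\infty$
proves (ii).

(iii) Let $\nu(m)$ be the number of $f\in\F$ with $x(f)>-m$. On the
event \eqref{good} for the contrast $a$, the expectation of $\nu(m)$ is
at most $Ce^{Cm}$ for every $m\geq1$. For $m\leq\log\Delta$ this
follows from Lemma \ref{LemC} and \eqref{tail}. For $m>\log\Delta$,
inequality \eqref{hoef} with $s=u_n$ gives
$$
\EE\nu(m)\leq Cn^re^{-u_n^2/2+m}\leq C\Delta^Ce^m\leq Ce^{(C+1)m}.
$$
Consequently $\sum_fe^{-x(f)^2/2}\leq\sum_{m\geq1}\nu(m)e^{-(m-1)^2/2}
=O_P(1)$. Since $D(f)^2\geq x(f)^2/2-x(f^*)^2$, we obtain
\begin{equation}\label{sumD}
\sum_{f\in\F}e^{-D(f)^2}=O_P(1).
\end{equation}
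By Theorem \ref{ThP}, the gap $D_0:=\min_{f\neq f^*}D(f)$ converges in
law to $x_1-x_2$, which is standard exponential. From \eqref{pair} and
\eqref{sumD},
$$
\pi_N:=\PP(f_k\neq f^*|\G)\leq
O_P(1)\exp\Bigl\{-D_0^2\Bigl(\frac1{16\lambda_N^2}-1\Bigr)\Bigr\}
=o_P(\lambda_N^2).
$$
Thus $\CVC/K\to1$ in probability. Next,
$$
Z_N-G_a(f^*)=\frac1{\sqrt K}\sum_{k=1}^K
\bigl(Z_{N,k}-G_{d_k}(f^*)\bigr)\mathbb{I}\{f_k\neq f^*\}.
$$
Both $Z_{N,1}$ and
$G_{d_1}(f^*)=G_a(f^*)/\sqrt K+\sqrt{1-1/K}\,G_{e_1}(f^*)$ have second
moments $O_P(1)$ given $\G$. By symmetry and the Cauchy--Schwarz
inequality,
$$
\EE\bigl(|Z_N-G_a(f^*)|\,\big|\,\G\bigr)\leq O_P(1)\sqrt{K\pi_N}=o_P(b).
$$
Hence $Z_N/b\to1$ in probability. If $\lambda_N^2\log K\to0$, then
$K\pi_N\to0$ in probability. So w.h.p. $f_k=f^*$ for all $k$, and
$Z_N=G_a(f^*)=T_N$ by Theorem \ref{ThG}. $\square$
\vskip0.2cm

{\bf Remark 2.} Consider the test that rejects the null hypothesis when
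$Z_N$ exceeds a fixed normal quantile. For fixed $K$ it is
asymptotically exact and needs neither permutations nor regularization.
In case (iii) its size tends to one, although $\EE Z_N=0$. In case (ii)
its limiting size is at least $\PP(W_\lambda>0)$, however small the
nominal level. This probability is positive. Indeed, given
$x_2,x_3,\ldots$, the gap $x_1-x_2$ is exponential, and
$W_\lambda\to\lambda$ as this gap grows, by dominated convergence.
\vskip0.2cm

Agreement of all folds is often read as evidence of association. Its
null probability is given by one formula for all $K$.

\begin{theorem}\label{ThU}
Assume in addition that $(\log n)^6=O(N)$. Then, for any sequence
$K=K_N\geq2$,
$$
\PP(\CVC=K)-\exp\{-2\lambda_N\sqrt{\log K}\}\to0.
$$
\end{theorem}

{\bf Proof.} Passing to a subsequence, suppose that
$\lambda_N\to\lambda$ and $\lambda_N\sqrt{\log K}\to\mu$ in
$[0,\infty]$. If $\lambda>0$, then $\mu=\infty$ and $\PP(\CVC=K)\to0$.
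Indeed, $\alpha_1\neq\alpha_2$ w.h.p. for $\lambda=\infty$, and
$R_\lambda<1$ a.s. for finite $\lambda$. The case $\mu=0$ is covered by
Theorem \ref{ThK}(iii).

Let $\lambda=0$ and $\mu>0$. Then $K\to\infty$ and
$K=O(\ell\log\ell)$. W.h.p. $f_1=f^*$, and by the proof of Theorem
\ref{ThG} all $K$ rules for $\alpha(f^*)$ equal $f^*$. So the event
$\{\CVC=K\}$ differs from $\{f_1=\ldots=f_K=f^*\}$ by an event of
vanishing probability.

We claim that, for any fixed $x_0$,
\begin{equation}\label{maxk}
\frac{\max_{k\leq K}G_{e_k}(f-g)}{\sqrt{\log K}}=2+o_P(1)
\end{equation}
uniformly over distinct $f,g$ with $x(f),x(g)>x_0$. By the proof of
Theorem \ref{ThP} for the contrast $a$, it suffices to consider
balanced non-neighbours $f,g$ for which $E_{1,f}$ and $E_{1,g}$ occur.
Apply Lemma \ref{LemC} with the $2K$ parts formed by folds and labels.
The errors are $O(KN^{-1/2}\log(nN))=o(1/b)$ for $a$ and
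$O(K^{3/2}N^{-1/2}\log(nN))=o(1)$ for the $e_k$. In the Gaussian model
the events $E'_{1,f}$, $E'_{1,g}$ and the vector
$(\Gamma_{e_k}(f-g))_{k\leq K}$ are mutually independent. This vector
has the form $(V_k-\overline V)/\sqrt{1-1/K}$, where the $V_k$ are
independent centered normal variables with variance $2+o(1)$ and
$\overline V$ is their mean. Its maximum is
$(2+o_P(1))\sqrt{\log K}$. Since $\sum_f\PP(E'_{1,f})=O(1)$, the mean
number of pairs violating \eqref{maxk} by a fixed amount tends to zero.
This proves the claim.

Apply \eqref{maxk} to $f^*$ and the function of rank two. If
$\mu=\infty$, then \eqref{train} shows that w.h.p. some fold prefers
the latter. Let $\mu<\infty$ and put $m=4\mu+1$. By \eqref{pair} and
\eqref{sumD}, the conditional probability that some fold selects a
function with $D(f)>m$ is at most
$$
O_P(1)\,K\exp\{-m^2/(16\lambda_N^2)\}=o_P(1).
$$
For all other $f\neq f^*$, relation \eqref{maxk} gives
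$\lambda_N\max_kG_{e_k}(f^*-f)=2\mu+o_P(1)$. Fix $\eta>0$. By
\eqref{train}, up to events of vanishing probability, all folds select
$f^*$ when $D_0>2\mu+\eta$, and some fold does not when
$D_0<2\mu-\eta$. As $D_0$ is asymptotically standard exponential,
$\PP(\CVC=K)\to e^{-2\mu}$. $\square$
\vskip0.2cm

The null law also determines when a significant collection is found. We
treat an interaction without lower-order effects.

\begin{corollary}\label{CorI}
Let the law of $X$ satisfy {\rm(B) -- (D)}, and let $\alpha^\circ$
consist of $r$ isolated vertices of the graph. Let $H$ be a function of
$X_{\alpha^\circ}$ with $\kappa\leq|H|\leq1$ and $\EE(H|X_U)=0$ for
every proper subset $U$ of $\alpha^\circ$. Suppose that the controls
have the law of $X$ and the cases have density $1+\theta_NH$ with
respect to it, where $0<\theta_N<1$. Put
$f^\circ=\operatorname{sign}H$. If
$$
\frac{\tau(2-Err(f^\circ))-\sqrt{2r\log n}}{\sqrt{\var f^\circ(X)}}
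\to z\in\mathbb{R},
$$
then, for any sequence $K\geq2$, the probability that $\alpha^\circ$
minimizes $\widehat{E}rr_K(\alpha)$ tends to $\Phi(z)$.
\end{corollary}

{\bf Proof.} For $\alpha\neq\alpha^\circ$ the vector $X_\alpha$ has the
same law in both groups. By \eqref{dom}, \eqref{hoef} and the union
bound,
$\max_{\alpha\neq\alpha^\circ}\tau(2-\widehat{E}rr_K(\alpha))
\leq b+o_P(1)$. Theorem \ref{ThG}, applied to the $n-r$ factors outside
$\alpha^\circ$, and \eqref{un} give the matching lower bound.

Since $2-Err(f^\circ)=\theta_N\EE|H|$, we have $\tau\theta_N\asymp b$
and $\theta_N\to0$. For any other $\{-1,1\}$-valued function $g$ of
$X_{\alpha^\circ}$, the variable $G_a(f^\circ-g)$ has mean at least
$cb$ and bounded variance. Inequality \eqref{pair} uses only
exchangeability within each group, so it applies to the maximizer among
functions of $X_{\alpha^\circ}$. As in the proof of Theorem \ref{ThG},
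w.h.p. all $K$ rules for $\alpha^\circ$ equal $f^\circ$, and then
$\tau(2-\widehat{E}rr_K(\alpha^\circ))=G_a(f^\circ)$. By the Lindeberg
theorem the last variable is asymptotically normal with mean
$\tau(2-Err(f^\circ))$ and variance $\var f^\circ(X)\geq c$. The claim
follows. $\square$
\vskip0.2cm

To conclude we note two questions that remain open. When $K\to\infty$
and $K=o(\log n)$, Theorem \ref{ThK} gives only $Z_N=o_P(\sqrt K)$, so
the exact range of $K$ in which the usual CLT holds is not determined.
Also, our results are limit theorems without rates, and their accuracy
for moderate $n$ needs a separate study.

\begin{thebibliography}{99}

\bibitem{AGG} R.~Arratia, L.~Goldstein, L.~Gordon. Two moments suffice
for Poisson approximations: the Chen--Stein method. {\it Ann. Probab.}
{\bf 17} (1989), 9--25.

\bibitem{AZ} M.~Austern, W.~Zhou. Asymptotics of cross-validation.
arXiv:2001.11111.

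\bibitem{BBJM} P.~Bayle, A.~Bayle, L.~Janson, L.~Mackey.
Cross-validation confidence intervals for test error. arXiv:2007.12671.

\bibitem{BK} E.~Bolthausen, N.~Kistler. On a nonhierarchical version of
the generalized random energy model. {\it Ann. Appl. Probab.} {\bf 16}
(2006), 1--14; II: Ultrametricity. {\it Stochastic Process. Appl.}
{\bf 119} (2009), 2357--2386.

\bibitem{BoK} A.~Bovier, I.~Kurkova. Derrida's generalised random
energy models 1: models with finitely many hierarchies. {\it Ann. Inst.
H. Poincar\'e Probab. Statist.} {\bf 40} (2004), 439--480.

\bibitem{B} A.~Bulinski. Central limit theorem related to MDR-method.
arXiv:1301.6609.

\bibitem{BBSY} A.~Bulinski, O.~Butkovsky, A.~Shashkin, P.~Yaskov.
Statistical methods of SNP data analysis with applications.
arXiv:1106.4989.

\bibitem{BKo} A.~Bulinski, A.~Kozhevin. Modification of the MDR-EFE
method for stratified samples. arXiv:1606.06763.

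\bibitem{BR} A.~Bulinski, A.~Rakitko. Simulation and analytical
approach to the identification of significant factors. arXiv:1406.1138.

\bibitem{DRS} C.~Dombry, M.~Ribatet, S.~Stoev. Probabilities of
concurrent extremes. {\it J. Amer. Statist. Assoc.} {\bf 113} (2018),
1565--1582.

\bibitem{Fava} B.~Fava. Cross-fitting under nonregularity: normality
and inference via locality. arXiv:2610.02944.

\bibitem{H} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. {\it J. Amer. Statist. Assoc.} {\bf 58} (1963),
13--30.

\bibitem{HR} J.~H\"usler, R.-D.~Reiss. Maxima of normal random vectors:
between independence and complete dependence. {\it Statist. Probab.
Lett.} {\bf 7} (1989), 283--286.

\bibitem{J} T.~Jiang. The asymptotic distributions of the largest
entries of sample correlation matrices. {\it Ann. Appl. Probab.}
{\bf 14} (2004), 865--880.

\bibitem{KR} M.~Kearns, D.~Ron. Algorithmic stability and sanity-check
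bounds for leave-one-out cross-validation. {\it Neural Comput.}
{\bf 11} (1999), 1427--1453.

\bibitem{KMT} J.~Koml\'os, P.~Major, G.~Tusn\'ady. An approximation of
partial sums of independent RV's, and the sample DF. I. {\it Z. Wahrsch.
Verw. Gebiete} {\bf 32} (1975), 111--131.

\bibitem{NUW} I.~Nachum, R.~Urbanke, T.~Weinberger. The structure of
cross-validation error: stability, covariance, and minimax limits.
arXiv:2511.03554.

\bibitem{Pat} K.A.~Pattin et al. A computationally efficient hypothesis
testing method for epistasis analysis using multifactor dimensionality
reduction. {\it Genet. Epidemiol.} {\bf 33} (2009), 87--94.

\bibitem{Ritch} M.D.~Ritchie et al. Multifactor-dimensionality
reduction reveals high-order interactions among estrogen-metabolism
genes in sporadic breast cancer. {\it Am. J. Hum. Genet.} {\bf 69}
(2001), 138--147.

\bibitem{VWM} D.R.~Velez et al. A balanced accuracy function for
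epistasis modeling in imbalanced datasets using multifactor
dimensionality reduction. {\it Genet. Epidemiol.} {\bf 31} (2007),
306--315.

\end{thebibliography}

\end{document}
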